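\documentclass[aps,prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\cN}{\mathcal N}
\newcommand{\taum}{\tau_{\mathrm m}}
\newcommand{\mueq}{\mu_{\mathrm{eq}}}
\newcommand{\gglob}{g_{\mathrm{glob}}}
\newcommand{\glin}{g_{\mathrm{lin}}}
\newcommand{\KL}{K_{\mathrm L}}
\newcommand{\RL}{R_{\mathrm L}}
\newcommand{\finish}{\hfill$\square$\medskip}

\begin{document}

\title{Exact Worst-Case Stability Thresholds for the Asynchronous State of
White-Noise-Driven Oscillators with Renewal Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine what the inter-event density of one oscillator guarantees about
the asynchronous state of a network. The oscillators may have any number of
state variables. We assume that the recurrent input is added to a private white
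noise, that at the operating point the events form a renewal process whose
density has an exponential moment, and that the couplings have nonzero rise and
decay times and are static or depressing. We find two thresholds for the
coupling strength. Below the first, the asynchronous state of every such
mean-field network attracts all initial conditions of finite relative entropy.
Above it, a specially constructed oscillator with exactly the same inter-event
density sustains a collective rhythm. The second threshold, given in closed
form, is sharp in the same sense for linear stability. The first threshold
vanishes for Poisson events with static couplings, and any amount of depression
makes it positive. We obtain it in closed form for leaky integrate-and-fire
statistics with non-negative mean input and sufficiently slow static couplings.
\end{abstract}

\maketitle

Whether a population of noisy pulse-coupled oscillators stays asynchronous is
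usually decided one model at a time. One linearizes the Fokker-Planck equation
\cite{AvV,BH} or an integral equation for the population rate \cite{Gerstner},
and locates the eigenvalues. Each added state variable makes this harder.
Farkhooi and van Vreeswijk \cite{FvV} observed that the oscillators see each
other only through their event times. They recast the problem in terms of the
inter-event density and in this way included short-term depression. Their
calculation still needs the free propagator of the state variables, and it
concerns infinitesimal perturbations. A rigorous local criterion for neurons with
escape noise and depression was obtained recently \cite{CLS}. Global convergence
has been established for the inhibitory integrate-and-fire model with one
variable \cite{flux,contraction}. These results use the equations of the
oscillator, which in an experiment are unknown. What is measured is the train of
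events.

In this letter we ask how strong the coupling must be before \emph{some}
oscillator with a given inter-event density can synchronize, and we answer this
exactly, both for small and for large perturbations. The class of oscillators is
restricted only by two conditions: the recurrent input is added to a white noise
of known strength, and at the operating point the events form a renewal process
whose density has an exponential moment. Stability below the thresholds comes
from combining the fluctuation-response inequalities of Dechant and Sasa
\cite{DS,Dechant} with the small-gain argument of control theory \cite{Zames}.
Our main result is the converse: neither threshold can be improved, for any such
density. We then bound the fluctuations of finite networks with arbitrary
connectivity below the global threshold, find when this threshold is positive,
and evaluate it for integrate-and-fire statistics with slow static couplings.

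We consider first $N$ identical oscillators with all-to-all coupling. Oscillator
$i$ receives the current
$(\mu_{\mathrm{ext}}+\mu_{\mathrm{fb}})\,dt+\sigma\,dW_i$, where $\sigma>0$ and
the $W_i$ are independent Wiener processes. The couplings are those of
Refs.~\cite{FvV,TPM}. Each oscillator has a resource $p\in[0,1]$ that recovers as
$\dot p=a(1-p)$, with $a=1/\tau_D>0$, and is multiplied by $1-u$ at each of its
events $t_k$. Here $0<u\le1$ for depressing couplings, while $u=0$ and
$p\equiv1$ for static ones. We write
\[
\cN=\sum_k\delta_{t_k},\qquad Y=\sum_kp(t_k^-)\,\delta_{t_k},\qquad
\mu_{\mathrm{fb}}=\frac gN\sum_jK*Y_j .
\]
The causal kernel $K$ has the Laplace transform
$\KL(\lambda)=[(1+\lambda\tau_1)(1+\lambda\tau_2)]^{-1}$, with
$\tau_1,\tau_2>0$. The strength $g$ may have either sign.

In the \textit{asynchronous state} the mean input is a constant $\mueq$. We
assume throughout that $\cN$ is then a stationary renewal process, whose
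intervals have a density $f$ with $\int e^{ct}f(t)\,dt<\infty$ for some $c>0$.
Let $F$ be the Laplace transform of $f$, let $r$ be the rate, and let $\bar y$ be
the mean of $Y$ per unit time. When $g$ is varied we hold the operating point
fixed, by taking $\mu_{\mathrm{ext}}=\mueq-g\bar y$. The fluctuating output of
one oscillator is
\[
V(t)=(K*Y)(t)-\bar y .
\]

We do not specify the state variables. By an \textit{oscillator with density $f$}
we mean a probability space, with law $\Prob$ and filtration
$(\mathcal F_t)_{t\in\mathbb R}$, that carries a Wiener process $W$ of this
filtration and an adapted renewal train $\cN$ with density $f$, such that
$(dW,\cN)$ is stationary. An initial condition is an $\mathcal F_0$-measurable
probability density $\xi$, and its relative entropy is $H_0=\E[\xi\ln\xi]$. A
deviation $m(t)$ of the mean input from $\mueq$ is a drift of $\sigma W$. By the
Cameron-Martin formula, the law up to time $T$ is then
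\begin{equation}
d\Prob^m=\xi\exp\Big(\frac1\sigma\int_0^Tm\,dW-\frac1{2\sigma^2}\int_0^Tm^2dt\Big)
d\Prob .
\label{girsanov}
\end{equation}
This holds for every model in which signal and noise enter only through their
sum, and we take it as the definition of the response. In the thermodynamic limit
the network is described by
\begin{equation}
m(t)=e(t)+g\,\E^mV(t),\qquad t\ge0,
\label{network}
\end{equation}
where $e$ is an external stimulus. Solutions are locally square integrable, and
$\|\cdot\|$ denotes the $L^2$ norm.

The \textit{inter-event density} enters through two constants. Let
$\Gamma_0$ and $\Gamma\le\infty$ be the smallest numbers for which
\begin{equation}
\E\Big(\int\phi V\,dt\Big)^2\le\Gamma_0\|\phi\|^2,\qquad
\Lambda(\phi)\equiv\ln\E\exp\int\phi V\,dt\le\frac\Gamma2\|\phi\|^2
\label{gamma}
\end{equation}
for all $\phi\in L^2$ of compact support. They depend only on $f$ and on the
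synaptic parameters $u,a,\tau_1,\tau_2$. Taking $\phi$ small shows that
$\Gamma\ge\Gamma_0$. The two thresholds are
\begin{equation}
\gglob=\sigma/\sqrt\Gamma\ \le\ \glin=\sigma/\sqrt{\Gamma_0}.
\end{equation}
We have $\Gamma_0=\sup_\omega|\KL(i\omega)|^2S(\omega)$, where $S$ is the power
spectrum of $Y$. For $\omega\ne0$,
\begin{equation}
\frac{S(\omega)}r=1-2q_1+q_2+2\,\mathrm{Re}\bigg\{
\frac{(1-q_1)F(i\omega)}{1-F(i\omega)}
-\frac{F(a+i\omega)}{1-\bar uF(a+i\omega)}
\Big[\frac{u(1-q_1)}{1-F(i\omega)}+\bar u(q_1-q_2)\Big]\bigg\},
\label{spectrum}
\end{equation}
with
\[
\bar u=1-u,\qquad q_1=\frac{uF(a)}{1-\bar uF(a)},\qquad
q_2=\frac{(u^2+2u\bar uq_1)F(2a)}{1-\bar u^2F(2a)},\qquad \bar y=r(1-q_1).
\]
Second-order statistics of this kind were computed in Ref.~\cite{BR}. A short
derivation is given in the supplementary material, together with all the proofs
not given in the text.

To establish \textit{global stability}, suppose that $\Gamma<\infty$ and take
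norms on $(0,T)$. By Eq.~(\ref{girsanov}), the entropy of $\Prob^m$ relative to
$\Prob$ up to time $T$ is $H_T=H_0+\|m\|^2/2\sigma^2$. Apply the entropy
inequality
\begin{equation}
\E^mX\le H_T+\ln\E e^X
\label{entropy}
\end{equation}
to $X=\int_0^T\phi V\,dt$ with $\phi=\E^mV/\Gamma$. As in Refs.~\cite{BG,DS}, this
gives
\[
\|\E^mV\|^2\le2\Gamma H_T=2\Gamma H_0+\|m\|^2/\gglob^2 .
\]
We insert this in Eq.~(\ref{network}). If $|g|<\gglob$, the term in $\|m\|$ can be
moved to the left, and we obtain, for every $T$,
\begin{equation}
\|m\|\le\frac{\|e\|+|g|\sqrt{2\Gamma H_0}}{1-|g|/\gglob}.
\label{bound}
\end{equation}
For $e\in L^2(0,\infty)$ the entropy $H_T$ thus stays bounded as $T\to\infty$.
The densities in Eq.~(\ref{girsanov}) are then a uniformly integrable martingale,
with a limit $D$. The renewal process is mixing, so its remote future is trivial.
The conditional mean of $D$ given the events after time $t$ therefore tends to $1$
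in $L^1$. Apart from existence and uniqueness, which are checked in the
supplementary material, we have proved the following.

\begin{theorem}\label{thm:global}
Let $|g|<\gglob$. For every oscillator with density $f$, every initial condition
with $H_0<\infty$ and every $e\in L^2(0,\infty)$, Eq.~(\ref{network}) has a unique
solution. It satisfies Eq.~(\ref{bound}) on $(0,\infty)$. The total variation
distance between the law of the events after time $t$ and the stationary renewal
law tends to zero as $t\to\infty$.
\end{theorem}

In the model of Ref.~\cite{FvV}, every bounded voltage density with compact
support has $H_0<\infty$. Arbitrary initial values of the resources and of the
synaptic current add an exponentially decaying term to $e$, so they are covered
as well.

The argument above ignores the sign of the coupling and the phase of the
response. Nevertheless the threshold is \textit{sharp}.

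\begin{theorem}\label{thm:sharp}
Let $|g|>\gglob$. There are an oscillator with density exactly $f$ and a
non-constant periodic function $m$ such that the oscillator, driven by $m$ at all
times, returns the feedback $g\,\E V=m$. This rhythm can be started from the
asynchronous state: it solves Eq.~(\ref{network}) with $\xi=1$ and a stimulus that
decays exponentially.
\end{theorem}

The idea of the construction is as follows. The oscillator tests its recent input
for a certain rhythm. If it finds the rhythm, it emits an atypical pattern of
events, which after synaptic filtering reproduces that rhythm. In the
asynchronous state the test gives false alarms at an exponentially small rate.
The condition $|g|>\gglob$ allows us to make these rarer than the spontaneous
occurrences of the pattern in the renewal process. They can then be compensated
exactly, and they leave no trace in the statistics of the events.

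For \textit{linear stability} we differentiate Eq.~(\ref{girsanov}) at $m=0$,
$\xi=1$. The first-order change of $\E^mV$ is $R*m$, where $R\in L^2(0,\infty)$ is
defined by
\[
\int_0^\infty R(t)\,m(-t)\,dt=\frac1\sigma\,\E\Big[V(0)\int_{-\infty}^0m\,dW\Big].
\]
The eigenvalue equation is $g\RL(\lambda)=1$, with $\RL$ the Laplace transform of
$R$. The Cauchy-Schwarz inequality gives
\[
\int\phi\,(R*m)\,dt=\frac1\sigma\,\E\Big[\int\phi V\,dt\int m\,dW\Big]
\le\frac{\|\phi\|\,\|m\|}{\glin}.
\]
Thus convolution with $R$ has norm at most $1/\glin$ on $L^2$, and
$|\RL|\le1/\glin$ in the right half plane. This is the inequality of
Ref.~\cite{Dechant}, where equality is shown for linear systems. It proves the
first half of the next theorem. For the second half we show that equality can be
approached, with any phase, by a train with prescribed renewal statistics.

\begin{theorem}\label{thm:linear}
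If $|g|<\glin$, then for every oscillator with density $f$ the equation
$g\RL(\lambda)=1$ has no root with $\mathrm{Re}\,\lambda>0$, and the solution of
$m=e+gR*m$ obeys $\|m\|\le\|e\|/(1-|g|/\glin)$. If $|g|>\glin$, there is an
oscillator with density $f$ for which it has such a root.
\end{theorem}

The global threshold also controls \textit{finite networks}. Take $N$ oscillators
with density $f$ that are independent under $\Prob$. Their mechanisms need not be
the same. Couple them by $m_i=e_i+\sum_jJ_{ij}V_j$, with an arbitrary real matrix
$J$. The law of the network is given by Eq.~(\ref{girsanov}), with the exponent
summed over $i$ and with $\xi$ a joint initial density.

\begin{theorem}\label{thm:finite}
Let the operator norm of $J$ be at most $g<\gglob$, and let $H_0$ and the
$\|e_i\|$ be finite. The entropy of the network relative to $N$ independent
stationary oscillators satisfies
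\[
H_T=H_0+\frac1{2\sigma^2}\sum_i\E^m\!\int_0^Tm_i^2\,dt
\le C\Big(H_0+\sum_i\|e_i\|^2+T\sum_{i,j}J_{ij}^2\Big),
\]
where $C$ depends only on $f$, $\sigma$, $g$ and the synaptic parameters.
\end{theorem}

For all-to-all coupling $\sum J_{ij}^2$ does not grow with $N$. The long-time
mean square of the population signal $N^{-1}\sum_jV_j$ is then $O(1/N)$, which is
the usual definition of asynchrony \cite{GS}. If each oscillator has $k$ inputs
and $k$ outputs of strength $\pm g/k$, the mean square of $m_i$, averaged over
time and over $i$, is $O(1/k)$. Relative entropy on path space is a known route to
propagation of chaos \cite{Lacker}. Here it gives a bound that is linear in $T$
all the way up to $\gglob$.

We now compare static couplings with \textit{couplings of dynamic strength}. Let
$s_0$ be the largest number, possibly infinite, such that $F$ is finite on
$(-s_0,\infty)$, and put
\begin{equation}
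\Gamma_\infty=\sup_{s>-s_0,\ s\ne0}\frac{2\,[s+r\ln F(s)]}{[\ln F(s)]^2}.
\label{ginfty}
\end{equation}

\begin{theorem}\label{thm:positive}
For depressing couplings $\gglob>0$. For static couplings
$\Gamma\ge\Gamma_\infty$, and $\gglob>0$ if and only if
\begin{equation}
F(s)\le e^{-c\sqrt s}\quad\text{for some $c>0$ and all large $s$.}
\label{refractory}
\end{equation}
\end{theorem}

Equation (\ref{refractory}) is a weak form of refractoriness. It holds for
integrate-and-fire neurons with white noise, and it fails for exponential and
gamma densities. For Poisson events and static couplings we have
$\glin=\sigma/\sqrt r$ but $\gglob=0$. Every such network is linearly stable at
weak coupling, yet at every nonzero coupling one of them sustains a rhythm.
Depression can create oscillations \cite{FvV,CLS}, but however weak it is, it
also creates a range of couplings in which no mechanism can sustain them.

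For \textit{integrate-and-fire statistics} the lower bound $\Gamma_\infty$ becomes
exact at finite synaptic time constants. Consider
$\taum\,dx=(\mueq-x)\,dt+\sigma\,dW$, with threshold $1$ and reset $0$. Its
transform $F$ is the one computed in Ref.~\cite{FvV}.

\begin{theorem}\label{thm:lif}
Let $f$ be the inter-event density of this neuron, with $\mueq\ge0$, and let the
couplings be static. Put $\kappa=6$ if $\mueq\ge1$, and
$\kappa=2e^{\taum/\sigma^2}$ otherwise. Then
\[
\Gamma_\infty\le\Gamma\le\max\Big\{\Gamma_\infty,\
\frac{\kappa^2\taum^2}{\sigma^2(\tau_1^2+\tau_2^2)}\Big\}.
\]
The same holds, with $\kappa=6$ and $\Gamma_\infty=\sigma^2/\taum^2$, for the
perfect integrator $\taum\,dx=\mueq\,dt+\sigma\,dW$ with $\mueq>0$.
\end{theorem}

For slow enough couplings the global threshold is therefore found by maximizing
the function of one variable in Eq.~(\ref{ginfty}). For the perfect integrator it
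equals $\taum$. At $g=\taum$ every constant $m>-\mueq$ is a stationary state of a
network of perfect integrators, so in this case a classical model already loses
global stability at $\gglob$.

To conclude, the inter-event density, the noise strength and the synapse fix the
exact range of couplings in which asynchrony is guaranteed, whatever the number of
state variables. The thresholds refer to the worst case, and a particular model
may be stable well beyond them. The oscillators that we construct to reach them
keep a memory across events, have renewal statistics at the operating point but
not necessarily elsewhere, and are not proposed as biological models. We have not
treated the cases of equality in general, nor the stability of the rhythm in
Theorem~\ref{thm:sharp}. With depression $\glin$ is explicit, while $\gglob$ is
given by the variational problem in Eq.~(\ref{gamma}). It would be interesting to
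know the corresponding thresholds for oscillators whose whole state is reset at
each event.

\bigskip
\begin{center}\textbf{Supplementary material}\end{center}

\textit{Preliminaries}. We fix a unit of time and write $C,c$ for positive
constants. Suppose that $u>0$ and that two copies of the synapse receive the same
events after time $s$. The difference $|\Delta p|$ decays at rate $a$ between
events and loses $u|\Delta p|$ at each event. Also, what is released in a unit of
time cannot exceed the initial resource plus the recovery. Hence
\begin{equation}
|\Delta Y|(t,\infty)\le Ce^{-a(t-s)}\quad(t\ge s),\qquad Y(t,t+1]\le(1+a)/u .
\label{synapse}
\end{equation}
The first bound is trivially true for $u=0$.

Let $B_t$ be the time from $t$ to the next event. It is a Markov process whose
stationary law $\pi$ has an exponential moment. Because $f$ is a density with an
exponential moment, the total variation distance obeys \cite{Asmussen}
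\begin{equation}
\|\Prob(B_t\in\cdot\mid B_0=x)-\pi\|_{\mathrm{TV}}\le Ce^{-c(t-x)} .
\label{mixing}
\end{equation}
The paths of $B$ before $0$ and after $t$ are thus independent up to an error
$Ce^{-ct}$ in total variation. We refer to this as mixing. Given the path of $B$ up
to $t$, the count $\cN(t,t+1]$ is stochastically dominated by the number $n_*$ of
events in $[0,1]$ of a train that has an event at $0$. For every $s>0$,
\begin{equation}
\Prob(n_*>n)\le e^sF(s)^n ,
\label{counts}
\end{equation}
so $n_*$ has all exponential moments.

By these facts the covariance of $V$ decays exponentially, and its spectral density
$|\KL(i\omega)|^2S(\omega)$ is continuous and bounded. The map
$\phi\mapsto\int\phi V\,dt$ extends continuously from $L^2(\mathbb R)$ to
$L^2(\Prob)$. By Fatou's lemma, a bound $\Lambda(\phi)\le C\|\phi\|^2$ holds on all
of $L^2$ once it holds on a dense subspace. We use the subspace of functions
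$\phi=(1-\tau_1\partial_t)(1-\tau_2\partial_t)h$ with $h\in C_c^\infty$. For these,
\begin{equation}
\int\phi V\,dt=\int h\,(dY-\bar y\,dt),\qquad
\|\phi\|^2=\|h\|^2+(\tau_1^2+\tau_2^2)\|\dot h\|^2+\tau_1^2\tau_2^2\|\ddot h\|^2 .
\label{hphi}
\end{equation}

To obtain Eq.~(\ref{spectrum}), condition on an event at $t_0=0$ and let
$p_k=p(t_k^-)$ and $d_k=1-p_k$. Then
$d_{k+1}=(u+\bar ud_k)e^{-a(t_{k+1}-t_k)}$, where the new interval is independent
of the past. This gives $\E d_k=q_1$ and $\E d_k^2=q_2$. For
$\mathrm{Re}\,\lambda>0$ the numbers $c_k=\E[p_0d_ke^{-\lambda t_k}]$ satisfy
\[
c_0=q_1-q_2,\qquad c_{k+1}=F(a+\lambda)\,[u(1-q_1)F(\lambda)^k+\bar uc_k].
\]
For $\omega\neq0$, $S(\omega)/r$ is the limit as $\lambda\to i\omega$ of
$\E p_0^2+2\,\mathrm{Re}\sum_{k\ge1}[(1-q_1)F(\lambda)^k-c_k]$. Summing the
recursion gives Eq.~(\ref{spectrum}). Since $F(i\omega)\to0$ at infinity, $S$ is
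bounded.

\medskip
\textit{Proof of Theorem \ref{thm:positive}}. We first show that if $u>0$, or if
$u=0$ and Eq.~(\ref{refractory}) holds, then
\begin{equation}
\ln\E\exp\int h\,(dY-\bar y\,dt)\le C(\|h\|^2+\|\dot h\|^2).
\label{subgauss}
\end{equation}
By Eq.~(\ref{hphi}) this implies $\Gamma<\infty$. We use a theorem of Dedecker and
Gou\"ezel \cite{DG}. For a stationary, irreducible, aperiodic and geometrically
ergodic Markov chain there is a constant $C$ with the following property. If a
function $X$ of finitely many states changes by at most $L_j$ when state $j$ alone
is changed, then $\ln\E e^{X-\E X}\le C\sum L_j^2$. We take as state $j$ the
events in $(j,j+1]$, with times measured from $j$, together with $B_{j+1}$. This
chain satisfies the hypotheses by Eq.~(\ref{mixing}). Let
$b_j=\sup_{[j,j+1]}|h|$, so that $\sum b_j^2\le C(\|h\|^2+\|\dot h\|^2)$.

If $u>0$, start the synapse with $p=1$ at a remote time and let $X=\int h\,dY$. By
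Eq.~(\ref{synapse}) we may take $L_j=C\sum_{i\ge j}e^{-a(i-j)}b_i$, and then
$\sum L_j^2\le C\sum b_j^2$. Sending the starting time to $-\infty$ gives
Eq.~(\ref{subgauss}).

If $u=0$, Eqs.~(\ref{refractory}) and (\ref{counts}) with $s=c^2n^2/4$ give
$\Prob(n_*>n)\le e^{-c^2n^2/4}$ for large $n$. Let $X_j=\int_{(j,j+1]}h\,d\cN$. The
martingale differences $X_j-\E[X_j|B_j]$ are conditionally sub-Gaussian, with
variance parameter $Cb_j^2$. The terms $\E[X_j|B_j]$ are functions of the chain
bounded by $Cb_j$. Each of the two sums, once centered, obeys a bound of the form
(\ref{subgauss}), and the Cauchy-Schwarz inequality combines them.

For the lower bound let $u=0$, $s>-s_0$ and $\theta=-\ln F(s)$. Let $\tilde\E$ refer
to the train in which intervals that begin after $0$ have the density
$e^{\theta-st}f(t)$. Changing measure for those that begin in $(0,T]$ gives
\[
\E e^{\theta\cN(0,T]}=\tilde\E e^{s(T+B_T-B_0)}\ge e^{sT-C},
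\]
by Jensen's inequality and the boundedness of $\tilde\E B_T$. Fix $k>1$, and let $h$
equal $k\theta$ on $[0,T]$, with fixed smooth ramps of length one at both ends. The
counts in the ramps have all exponential moments, so H\"older's inequality gives
$\ln\E\exp\int h\,d\cN\ge ksT-C$. Also $\|\phi\|^2=k^2\theta^2T+O(1)$. Letting
$T\to\infty$ and then $k\to1$ we find $\Gamma\theta^2\ge2(s-r\theta)$. This proves
$\Gamma\ge\Gamma_\infty$. If $\Gamma<\infty$ it also forces $\theta\ge c\sqrt s$ for
large $s$, which is Eq.~(\ref{refractory}).\finish

\textit{Existence and uniqueness in Theorem \ref{thm:global}}. The last proof shows
that Eq.~(\ref{subgauss}) holds whenever $\Gamma<\infty$. Since $K(0)=0$, it extends
by approximation to multiples of $h=K(t-\cdot)$. Thus $V(t)$ has Gaussian tails,
and Eq.~(\ref{entropy}) gives $\E^mV(t)^2\le C(1+H_t)$. The densities $D,D'$ in
Eq.~(\ref{girsanov}) for two inputs $m,m'$ on $(0,t)$ satisfy
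$\E(\sqrt D-\sqrt{D'})^2\le\|m-m'\|^2/4\sigma^2$. By the Cauchy-Schwarz inequality,
\[
|\E^mV(t)-\E^{m'}V(t)|\le C\|m-m'\|_{L^2(0,t)}
\]
on bounded sets of inputs. Picard iteration gives a unique local solution, which
continues as long as its norm is bounded. By Eq.~(\ref{bound}) it is global.\finish

\textit{Proof of Theorem \ref{thm:finite}}. Choose $\beta>\sigma^{-2}$ and $k>1$ with
$\beta g^2k\Gamma<1$. Split $\phi$ into its Fourier components below and above a
frequency $\Omega$. Apply H\"older's inequality with exponent $k$ on the first
part, and bound the two parts by Eqs.~(\ref{gamma}) and (\ref{subgauss})
respectively. This gives
$\Lambda(\phi)\le\frac12\langle\phi,\mathcal C\phi\rangle$, where $\mathcal C$ is
the Fourier multiplier equal to $k\Gamma$ for $|\omega|\le\Omega$ and to
$C/(1+\omega^2)$ otherwise, with $C$ independent of $\Omega$. For large $\Omega$ its
norm is $k\Gamma$. Its compression to $L^2(0,T)$ has trace at most $CT$.

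We linearize the square by a Gaussian integral, as in Ref.~\cite{HKZ}. Let $\Pi$ be
an orthogonal projection of finite rank in $L^2(0,T;\mathbb R^N)$, and let $\Xi$ be
an independent standard Gaussian vector in its range. The $V_j$ are independent
under $\Prob$, so
\[
\E e^{\beta\|\Pi JV\|^2/2}=\E e^{\sqrt\beta\langle J^{\mathsf T}\Xi,V\rangle}
\le\det\big(1-\beta\,\Pi(JJ^{\mathsf T}\!\otimes\mathcal C)\Pi\big)^{-1/2}
\le\exp\Big(CT\sum J_{ij}^2\Big).
\]
By monotone convergence the same bound holds without $\Pi$.

Switch the input off when $\int_0^t\sum m_i^2\,dt$ reaches $n$. Then
Eq.~(\ref{girsanov}) defines a probability, with mean $\E_n$ and a finite entropy
$H^{(n)}$ up to time $T$. For any $\epsilon>0$ we have
\[
H^{(n)}\le H_0+C_\epsilon\|e\|^2+\frac{1+\epsilon}{2\sigma^2}\E_n\|JV\|^2,\qquad
\frac\beta2\,\E_n\|JV\|^2\le H^{(n)}+CT\sum J_{ij}^2 ,
\]
the second by Eq.~(\ref{entropy}). With $1+\epsilon<\beta\sigma^2$ these give the
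stated bound for $H^{(n)}$, uniformly in $n$. The densities are therefore uniformly
integrable, so the unstopped law is a probability. Its entropy is the increasing
limit of the $H^{(n)}$.\finish

\textit{Oscillators with a prescribed density}. Both converses use the following
construction. Fix $L$. The oscillator has a private stationary clock, which marks out
blocks $\Delta_k=(s_k,s_k+L]$ separated by independent exponential pauses of mean
one. It also draws an independent stationary renewal train with density $f$. From
this train it keeps only the events in the pauses and the pairs
$z_k=(B_{s_k},B_{s_k+L})$. We call these data, together with the clock, the
skeleton. By the Markov property of $B$, the discarded blocks are independent given
the skeleton, with laws $\Prob(\cdot\,|z_k)$.

A \emph{rule} is a probability kernel $\rho(\cdot\,|z,d,w)$ for the events in a
block, with time measured from its start. Here $d$ is the length of the preceding
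pause, and $w$ consists of the increments of $W$ in the preceding block. We require
that for Wiener-distributed $w$
\begin{equation}
\E_w\,\rho(\cdot\,|z,d,w)=\Prob(\cdot\,|z).
\label{rule}
\end{equation}
At time $s_k$ the oscillator draws the events of $\Delta_k$ from $\rho$, using fresh
private randomness. Let $\mathcal F_t$ be generated by all private randomness and
the increments of $W$ up to $t$. The resulting train is adapted and jointly
stationary with $dW$. Given the skeleton, the noises in different blocks are
independent. By Eq.~(\ref{rule}), the train is thus exactly a renewal process with
density $f$.

Under an input $m$ the skeleton is unchanged and $w$ acquires the drift $m/\sigma$.
This agrees with Eq.~(\ref{girsanov}), and it also defines the response to a periodic
input applied at all times. The clocks of different oscillators are independent and
do not respond to input, so they provide no common timing.

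\medskip
\textit{Proof of Theorem \ref{thm:sharp}}. \emph{Step 1: the pattern.} Since
$|g|>\gglob$, there is a $\phi$ of compact support with
$\Lambda(\phi)>A\equiv\sigma^2\|\phi\|^2/2g^2$. Put $X=\int\phi V\,dt$, let $X_b$ be
$X$ clipped to $[-b,b]$, and let $D=e^{X_b}/\E e^{X_b}$. Then
\[
\E[DX]-\E[D\ln D]\ge\ln\E e^{X_b}-e^{-b}\,\E|X|/\E e^{X_b},
\]
which exceeds $A$ for large $b$. By bounded martingale convergence, the left side
still exceeds $A$ when $D$ is replaced by its conditional mean $D_0$ given the events
in a large finite interval. The density $D_0$ is bounded above and away from zero.

Divide time into cells of length $\ell$, the central one being $(-\ell/2,\ell/2]$.
Let $z$ be the values of $B$ at the ends of this cell, and set
$D_\ell=D_0/\E[D_0|z]$. These densities are bounded above and away from zero,
uniformly in $\ell$. They satisfy $\E[D_\ell|z]=1$, and $D_\ell\to D_0$ in
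probability by mixing.

For large $\ell$, define a law $\nu$ as follows. Sample $B$ at all cell boundaries
from $\Prob$, and fill the cells independently, each with the translate of $D_\ell$
as density relative to its conditional law. Under $\nu$ the sequence of cells is
stationary and ergodic, the central cell has the law $D_\ell\Prob$, and the event
rate is at most $r\sup D_\ell$. By Eq.~(\ref{synapse}) and the decay of $K$, the
events before the central cell have a vanishing effect on $V(t)$ as
$\ell\to\infty$. Hence $\E_\nu V(t)\to\E[D_0V(t)]$ boundedly. The limit is not
identically zero, because $\E[D_0X]>0$, and it tends to zero as $t\to-\infty$ by
mixing.

We can therefore fix $\ell$ so that the cell contains the support of $\phi$, the
periodic function $m_*=g\,\E_\nu V$ is not constant, and
$\int\phi\,\E_\nu V\,dt-I>A$, where $I=\E[D_\ell\ln D_\ell]$. In the rest of this
proof, norms and inner products are taken over one period. Since
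$\int\phi\,\E_\nu V\,dt\le A+\|m_*\|^2/2\sigma^2$, we have
\begin{equation}
I<\|m_*\|^2/2\sigma^2 .
\label{gap}
\end{equation}
The mean release rate $y_*$ under $\nu$ is bounded, so $m_*=g(K*y_*-\bar y)$ has a
bounded second derivative.

\emph{Step 2: the phase.} Write $m_\vartheta=m_*(\cdot-\vartheta)$, and let $\Pi$ be
the orthogonal projection that removes the component along $\dot m_*$. For all
$\vartheta$,
\[
\|\Pi(m_\vartheta-m_*)\|\le C\|m_\vartheta-m_*\|^2 .
\]
This follows from Taylor's formula near the periods of $m_*$, and from compactness
elsewhere. Let $\mathcal M$ be the convex set of $\ell$-periodic functions $m$ with
$m-m_*\perp\dot m_*$ and $\|m-m_*\|\le\delta$. We have
$\langle m_\vartheta-m_*,m_*\rangle=-\frac12\|m_\vartheta-m_*\|^2$. For small $\delta$
and all $m\in\mathcal M$ it follows that
\begin{equation}
\langle m_\vartheta,m\rangle\le\langle m_*,m\rangle-\tfrac14\|m_\vartheta-m_*\|^2,
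\qquad \langle m_*,m\rangle\ge\|m_*\|(\|m_*\|-\delta).
\label{phase}
\end{equation}
We take $\delta<\|m_*\|/2$ so small that $\mathcal M$ contains no constant and that,
by Eq.~(\ref{gap}), there is an $I'$ with
$I<I'<(\|m_*\|-2\delta)^2/2\sigma^2$.

\emph{Step 3: the rule.} Let $L=n\ell$, and measure time from the start of the block.
For the $n$ phases $\vartheta=j\ell/n$, the oscillator computes the scores
$(\sigma/n)\int m_\vartheta\,dW$ over the preceding block. Let $\hat\vartheta$ be the
first phase with the largest score. We say that there is an alarm if this score is
at least $\|m_*\|(\|m_*\|-2\delta)$. This is a matched filter, with the threshold set
as in Stein's lemma \cite{CT}. Without input each score is a centered Gaussian with
variance $\sigma^2\|m_*\|^2/n$, so an alarm has probability
\[
\epsilon_n\le n\exp\big[-n(\|m_*\|-2\delta)^2/2\sigma^2\big].
\]

For any $\vartheta$, the block contains $n-1$ consecutive cells of the partition
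shifted by $\vartheta$. Let $\mathcal D_\vartheta$ be the product of the translates
of $D_\ell$ over these cells. By the Markov property,
$\E[\mathcal D_\vartheta|z]=1$, where $z$ now refers to the ends of the block. Under
$\mathcal D_\vartheta\Prob$ these cells have the same law as under $\nu$, shifted by
$\vartheta$, and the rest of the block keeps its law under $\Prob$. The ergodic
theorem for $\nu$, applied to $\ln D_\ell$, gives
\begin{equation}
\E[\mathcal D_\vartheta;\ \mathcal D_\vartheta>e^{nI'}]\to0\qquad(n\to\infty),
\label{typical}
\end{equation}
and the left side does not depend on $\vartheta$. Define
\[
\tilde{\mathcal D}_\vartheta=\mathcal D_\vartheta1_{\{\mathcal D_\vartheta\le e^{nI'}\}}
+\E\big[\mathcal D_\vartheta1_{\{\mathcal D_\vartheta>e^{nI'}\}}\,\big|\,z\big].
\]
This is a density relative to $\Prob(\cdot\,|z)$, and it is at most $e^{nI'}+1$.

The rule has a parameter $\beta\in[-1,1]$, which will cancel the drift of the phase.
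The oscillator sets $\vartheta=\hat\vartheta\pm\delta$ with probabilities
$(1\pm\beta)/2$. It then fills the block using the density
\[
\tilde{\mathcal D}_\vartheta\quad\text{after an alarm},\qquad
\frac{1-\E_w[1_{\mathrm{alarm}}\tilde{\mathcal D}_\vartheta]}{1-\epsilon_n}
\quad\text{otherwise}.
\]
Here $\E_w$ averages over the Wiener noise and the random sign. For large $n$ we have
$\epsilon_n(e^{nI'}+1)\le\frac12$, so the second expression is a density with values
in $[0,2]$. Equation (\ref{rule}) holds exactly.

\emph{Step 4: the response.} Apply $m\in\mathcal M$ at all times. Let $y$ be the mean
release rate, which is $\ell$-periodic, and let $\Phi(m,\beta)=g(K*y-\bar y)$. We now
measure phases in absolute time, which only shifts the grid of $n$ phases. All limits
are for $n\to\infty$ at fixed $\delta$, and are uniform in $m$, in $\beta$ and in the
position of the block.

The score at $\vartheta$ is $\langle m_\vartheta,m\rangle$ plus a Gaussian error. The
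largest of the $n$ errors tends to zero in probability, and some phase of the grid is
within $\ell/n$ of zero. By Eq.~(\ref{phase}), the probability of an alarm tends to
one and $\|m_{\hat\vartheta}-m_*\|\to0$ in probability.

Let $\psi$ be $\ell$-periodic with $|\psi|\le1$. Given an alarm and the phase
$\vartheta$, the mean of $\int\psi\,dY$ over the block and the pause after it is
\begin{equation}
(n-1)\int_0^\ell\psi(t)\,y_*(t-\vartheta)\,dt+o(n).
\label{blockmean}
\end{equation}
Indeed, the pause and the rest of the block contribute $O(1)$. So does the value of
$p$ at the start of the first cell, by Eq.~(\ref{synapse}). The number of events in
the block has second moment $O(n^2)$ under both $\Prob$ and
$\mathcal D_\vartheta\Prob$. By Eq.~(\ref{typical}) and the Cauchy-Schwarz
inequality, replacing $\mathcal D_\vartheta$ by $\tilde{\mathcal D}_\vartheta$ thus
changes the mean by $o(n)$. The case of no alarm has probability $o(1)$ and density at
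most $2$, so it also contributes $o(n)$.

Blocks start at the constant rate $1/(n\ell+1)$. Averaging Eq.~(\ref{blockmean}) over
their position shows that $y$ is the mean of $y_*(\cdot-\vartheta)$, up to $o(1)$ in
$L^1(0,\ell)$. The periodized kernel $K$ is bounded, and therefore, in $L^2$,
\begin{equation}
\Phi(m,\beta)=\frac{1+\beta}2m_\delta+\frac{1-\beta}2m_{-\delta}+o(1)
=m_*-\beta\delta\,\dot m_*+O(\delta^2)+o(1).
\label{Phi}
\end{equation}

\emph{Step 5: self-consistency.} Consider the map
\[
(m,\beta)\mapsto\Big(m_*+\Pi(\Phi-m_*),\ \
\beta+\frac{\langle\Phi-m_*,\dot m_*\rangle}{\delta\|\dot m_*\|^2}\Big).
\]
By Eq.~(\ref{Phi}) it sends $\mathcal M\times[-1,1]$ into itself, if we fix first
$\delta$ small and then $n$ large. The block densities are bounded, so $y$ is bounded
uniformly in $(m,\beta)$. The image is thus relatively compact in $L^2\times\mathbb R$.

The map is also continuous. The decision in a block, meaning the alarm and the phase,
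has a law that is uniformly continuous in $(m,\beta)$ in total variation, by the
Cameron-Martin formula. Couple two copies with the same skeleton, so that they agree
in every block in which their decisions agree. By Eq.~(\ref{synapse}), each block in
which they disagree adds a bounded amount to the mean of $|\Delta Y|$. So $y$ is
continuous in $L^1(0,\ell)$.

Schauder's theorem gives a fixed point. There $\Phi-m_*\perp\dot m_*$, and hence
$m=\Phi(m,\beta)$. This value of $\beta$ defines the oscillator, and $m$ is the
required rhythm.

Finally, apply $m$ only for $t>0$, and couple the oscillator to a copy that receives
$m$ at all times. The two trains agree after the end of the first block that starts
after $0$. This time depends only on the clock and has an exponential tail, and given
the clock the event rates are bounded. By Eq.~(\ref{synapse}) and the decay of $K$,
the function $e=m-g\,\E^mV$ decays exponentially. With this stimulus $m$ solves
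Eq.~(\ref{network}).\finish

\textit{Proof of the second half of Theorem \ref{thm:linear}}. By continuity of $S$,
choose $\omega>0$ with $g^2|\KL(i\omega)|^2S(\omega)>\sigma^2$. Let $L$ be a multiple
of $2\pi/\omega$. For $\mathrm{Re}\,\lambda>0$ we have
$\sigma\RL(\lambda)=\E[V(0)\int_{-\infty}^0e^{\lambda t}dW]$. The noise in the pauses
has no effect on the train, and the noise in a block has no effect before the next
block starts. Summing over the blocks, which start at rate $1/(L+1)$, we obtain
\begin{equation}
\RL(\lambda)=\frac{\KL(\lambda)}{\sigma(L+1)}\,
\E^0\Big[\int_0^\infty e^{-\lambda t}\,dY\int_{\Delta_{-1}}e^{\lambda t}\,dW\Big].
\label{relay}
\end{equation}
Here $\E^0$ refers to a clock with $\Delta_0=(0,L]$. Given the skeleton, the events in
the other blocks are independent of those in $\Delta_0$ and of the noise in
$\Delta_{-1}$, jointly, and their law does not depend on the rule. Thus $\RL$ is an
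affine function of the rule.

Let $Y'$ be the release when $p$ is reset to $1$ at the times $0$ and $L$. By
Eq.~(\ref{synapse}), $Y-Y'$ has bounded total variation. The part of $Y'$ after $L$
does not contribute to Eq.~(\ref{relay}). Hence $\RL$ extends continuously to
$\mathrm{Re}\,\lambda=0$, and as $L\to\infty$
\[
\RL(i\omega)=\frac{\KL(i\omega)}\sigma\,\E^0[\zeta\bar Z]+o(1),\qquad
\zeta=\frac1{\sqrt L}\int_0^Le^{-i\omega t}dY',\qquad
Z=\frac1{\sqrt L}\int_{\Delta_{-1}}e^{-i\omega t}dW .
\]
Given the clock, $Z$ is a circular complex Gaussian with $\E|Z|^2=1$.

The integrals of $e^{-i\omega t}dY$ over successive periods form a centered stationary
sequence with all moments finite. By Eqs.~(\ref{synapse}) and (\ref{mixing}), its terms
are approximated in $L^2$, with exponentially small error, by local functions of an
exponentially mixing sequence. Such sequences obey the central limit theorem
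\cite{IL}. So $\zeta$ tends in law to a Gaussian, and the limiting variance is
$\lim\E|\zeta|^2=S(\omega)$. A shift of time by $t$ multiplies $\zeta$ by
$e^{-i\omega t}$ up to a vanishing error, so the limit is circular.

Up to an error that vanishes in $L^2$, $\zeta$ is a function of the events in
$(L^{1/4},L-L^{1/4}]$. By mixing, these are independent of $z_0$ up to $o(1)$ in total
variation. A maximal coupling, conditional on $z_0$, replaces this function by a copy
that is exactly independent of $z_0$ and agrees with it with probability $1-o(1)$. We
couple that copy to its Gaussian limit. The result is a variable $Z'$ that has the law
of $Z$, is independent of $z_0$, and satisfies $\zeta-\sqrt{S(\omega)}Z'\to0$ in
probability. Since $\zeta$ is bounded in $L^2$, it follows that
$\E[\zeta\bar Z']\to\sqrt{S(\omega)}$.

For an angle $\alpha$, take the rule that draws the block from its conditional law
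given $z_0$ and $Z'=e^{i\alpha}Z$. It satisfies Eq.~(\ref{rule}), and for this rule
\[
\RL(i\omega)\to e^{i\alpha}\KL(i\omega)\sqrt{S(\omega)}/\sigma .
\]
These limits fill a circle about the origin of radius greater than $1/|g|$. Choose
finitely many angles such that $1/g$ lies in the interior of the convex hull of the
corresponding limits. The same is then true of the values $\RL(i\omega)$ for a large
fixed $L$, and of the values $\RL(i\omega+\epsilon)$ for a small $\epsilon>0$. A mixture
of these rules has $g\RL(i\omega+\epsilon)=1$.\finish

\textit{Proof of Theorem \ref{thm:lif}}. The lower bound is in
Theorem~\ref{thm:positive}. For the upper bound we use an energy estimate for the
Feynman-Kac equation, as in Ref.~\cite{Wu}, but with a weight that follows the test
function. Measure time in units of $\taum^2/\sigma^2$. Then
$dx=(\mu-\gamma x)\,dt+dW$, with $\gamma=\taum/\sigma^2$ and $\mu=\gamma\mueq$. The
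generator is $\mathcal L=(2\varrho)^{-1}\partial_x\varrho\,\partial_x$, where
$\varrho=e^{2\mu x-\gamma x^2}$.

The transform $F$ has a pole at $-s_0$, so $F(s)=e^{-\theta}$ defines an increasing
function $s(\theta)$ on the whole real line. We will show that for $h\in C_c^\infty$
\begin{equation}
\ln\E\exp\int h\,d\cN\le\int s(h(t))\,dt+\frac{\kappa^2}2\|\dot h\|^2 .
\label{adiabatic}
\end{equation}
Since $s(\theta)-r\theta\le\Gamma_\infty\theta^2/2$, the theorem then follows from
Eq.~(\ref{hphi}) on restoring the unit of time.

Let $T_y$ be the first passage time to $y$. For $s=s(\theta)$ define, on $x\le1$,
\[
\psi(x)=e^\theta\,\E_xe^{-sT_1},\qquad M=\varrho\psi^2,\qquad
Q(x)=\int_{\max(x,0)}^1\frac{dy}{M(y)},\qquad G=MQ .
\]
Then $\mathcal L\psi=s\psi$, $\psi(0)=1$ and $\psi(1)=e^\theta$. The function $\psi$ is
a Hermite function and behaves as a power at $-\infty$. For $\theta=0$, $G$ is
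proportional to the stationary voltage density. For $0\le y\le1$, both
$\ln\psi(y)=-\ln\E_0e^{-sT_y}$ and $\theta-\ln\psi(y)=-\ln\E_ye^{-sT_1}$ are
non-decreasing in $\theta$. Hence $\eta=\partial_\theta\ln Q$ takes values in $[-2,0]$.
It is constant on $x\le0$. Put
\[
\bar\eta(\theta)=\frac{\int\eta G\,dx}{\int G\,dx},\qquad
\chi(x)=\int_{-\infty}^x(\eta-\bar\eta)\,G\,dy .
\]
We claim that $|\chi|\le\kappa G$ for all $\theta$, and we first deduce
Eq.~(\ref{adiabatic}) from this.

Let $U(t,x)$ be the mean of $\exp\int_t^\infty h\,d\cN$ given the voltage $x$ at time
$t$. By Eq.~(\ref{counts}), $U(t,0)$ is smooth with bounded derivatives, and
$U(t,x)=\E_x[e^{h(t+T_1)}U(t+T_1,0)]$. So $U$ is a bounded classical solution of
$-\partial_tU=\mathcal LU$, with $U(t,1)=e^{h(t)}U(t,0)$. Moreover $\partial_tU$ is
bounded and $\varrho\,\partial_xU=-2\int_{-\infty}^x\varrho\,\partial_tU$, so there are
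no boundary terms at $-\infty$ in what follows.

Take $\theta=h(t)$, and let $v=U/\psi$ and
$\mathcal E(t)=\int Gv^2dx=\int\varrho\,QU^2dx$. Then $v(1)=v(0)$, and with primes for
derivatives in $x$,
\[
2\int\varrho\,QU(\mathcal L-s)U=\int Qv\,(Mv')'=-\int Gv'^2+\int_0^1vv'=-\int Gv'^2 .
\]
Using $\chi(1)=0$ and the claim, we find
\[
-\dot{\mathcal E}=(2s-\bar\eta\dot h)\,\mathcal E-\int Gv'^2+2\dot h\int\chi vv'
\le(2s-\bar\eta\dot h+\kappa^2\dot h^2)\,\mathcal E .
\]
The term $\bar\eta(h)\dot h$ is a total derivative and integrates to zero. After the
support of $h$ we have $U=1$. Before it, the mean of $U$ under the stationary density is
$\E\exp\int h\,d\cN$. The square of this mean is at most
$\mathcal E(-\infty)/\mathcal E(+\infty)$, which gives Eq.~(\ref{adiabatic}).

To prove the claim let $A(x)=\int_{-\infty}^xG$. Then $A(1)\chi(x)$ is the integral of
$[\eta(y)-\eta(y')]G(y)G(y')$ over $y<x<y'$, so
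\begin{equation}
\frac{|\chi(x)|}{G(x)}\le\frac{2A(x)}{G(x)A(1)}\int_{\max(x,0)}^1G .
\label{chi}
\end{equation}
The function $\sqrt M$ solves $(\sqrt M)''=[2s-\gamma+(\mu-\gamma x)^2]\sqrt M$.
Differentiating the associated Riccati equation and integrating from $-\infty$ gives
\[
M(x)\,(\ln M)''(x)=4\gamma^2\int_{-\infty}^x(y-\mueq)M(y)\,dy .
\]
Thus $(\ln M)''<0$ for $x\le\min(\mueq,1)$. Since $\mueq\ge0$, the ratio
$A(x)/G(x)=\int_{-\infty}^xM/M(x)$ increases on $x\le0$. It is therefore at most
$b\equiv A(0)/G(0)$ there.

Suppose that $\mueq<1$. By Eq.~(\ref{chi}) it suffices to show that
$G(y)\le e^\gamma G(x)$ for $0\le x\le y<1$. If $s\le0$, then $\psi$ and $Q$ are
non-increasing, so $G(y)/G(x)\le\varrho(y)/\varrho(x)\le e^\gamma$. If $s>0$, then
\[
\psi(x)\propto\int_0^\infty t^{s/\gamma-1}e^{\sqrt{2\gamma}(x-\mueq)t-t^2/2}\,dt
\]
is log-convex, so $(\ln M)''\ge-2\gamma$. Writing $G(x)=\int_0^{1-x}M(x)/M(x+t)\,dt$, we
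obtain $G(y)/G(x)\le e^{2\gamma(y-x)(1-y)}\le e^\gamma$.

Suppose that $\mueq\ge1$. On $(0,1)$ we have $G'=(\ln M)'G-1$, so $G''<0$ at every
critical point, and $G$ is unimodal there. On the part of $[0,1)$ where $G$ decreases,
Eq.~(\ref{chi}) is at most $2$. For all smaller $x$ we have $A(x)/G(x)\le b+1$, so
Eq.~(\ref{chi}) is at most
\[
2+2\min\Big\{b,\ \frac1{G(0)}\int_0^1G\Big\}.
\]
If $b>1$, log-concavity forces $(\ln M)'(0)<1$, and hence $G(y)\le G(0)e^y$ on $[0,1]$.
In either case the minimum is less than $2$, and the claim holds with $\kappa=6$.

For the perfect integrator let $\gamma\to0$ at fixed $\mu>0$, so that $\kappa=6$. For
small $\gamma$ the passage time is dominated by that for the constant drift $\mu-\gamma$.
It follows that the stationary trains converge in law, and that
$F(s)\to\exp(\mu-\sqrt{\mu^2+2s})$ for $s>-\mu^2/2$. Hence
$s(\theta)\to\mu\theta+\theta^2/2$ for $\theta>-\mu$. For $\theta\le-\mu$, monotonicity
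gives $\limsup s(\theta)\le-\mu^2/2\le\mu\theta+\theta^2/2$. By Fatou's lemma,
Eq.~(\ref{adiabatic}) holds in the limit with $s(h)$ replaced by $\mu h+h^2/2$. In these
units $r=\mu$ and $\Gamma_\infty=1$, which completes the proof.\finish

\end{document}
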